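# Computing the Maximum Numerical Discrepancy for Convex Sets in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum numerical discrepancy of $n$ points over all convex sets, or isotropic discrepancy, is a classical measure of the quality of a sampling pattern. We show that its complexity is different in two, three and four dimensions. In the plane its decision problem is NP-complete for rational coordinates, but it can be computed exactly in polynomial time for points on a grid of polynomial size. In three dimensions it is NP-hard even on such a grid, but it can be approximated within $O(\log n)$ in quasi-polynomial time. In every fixed dimension $d\ge4$ it has no constant factor approximation in polynomial time unless P = NP.

## 1. Introduction

This paper concerns the cost of testing a point set against all convex regions. Dobkin, Gunopulos and Maass ([DGM], §1.2) name convex polygons as the family for which one would most like to compute the numerical discrepancy. They judge this too expensive, without a proof, and turn to rectangles. We show in which sense their judgment was right, and how the answer depends on the dimension.

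The table lists our results for $n$ rational points whose coordinates have common denominator $U$. Quasi-polynomial time means time $2^{(\log n)^{O(1)}}$, and QP is the corresponding class.

| Dimension | Algorithms | Hardness |
|---|---|---|
| $d=2$ | Exact in time polynomial in $n$ and $U$; a fully polynomial approximation scheme (Theorem 1) | NP-complete for coordinates written in binary (Theorem 2) |
| $d=3$ | Factor $O(\log n)$ in time $n^{O(\log^4 n)}$ (Theorem 4) | NP-hard even if $U\le n$; no fully polynomial approximation scheme unless P = NP (Theorem 3) |
| fixed $d\ge4$ | | No constant factor in polynomial time unless P = NP; no factor $2^{(\log n)^{1-\epsilon}}$ in quasi-polynomial time unless NP $\subseteq$ QP (Theorem 5) |

The planar approximation scheme is routine and is included for comparison. Theorems 4 and 5 also hold for the bichromatic discrepancy.

The rest of the introduction gives the background in sampling, learning and computational geometry. Section 2 treats the plane, section 3 treats three dimensions, and section 4 treats all higher dimensions. We count bit operations, and we omit factors that are polynomial in the length of the coordinates.

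### 1.1 Convex discrepancy and sampling patterns

Let $S$ be a set of $n$ distinct rational points in $[0,1]^d$. For a convex set $C$ we put

$$\nu(C)=\frac{|S\cap C|}{n}-\mathrm{vol}(C\cap[0,1]^d),\qquad\text{and}\qquad J(S)=\sup_{C\text{ convex}}|\nu(C)|.$$

A single point of $S$ shows that $J(S)\ge1/n$. An algorithm approximates $J$ within a factor $\rho$ if it returns a number between $J(S)/\rho$ and $J(S)$.

The size of $J$ has been studied for a long time (see [BC]), but little is known about computing it. The discrepancy $D$ for axis aligned boxes takes polynomial time in every fixed dimension ([DGM], [DEM]). It satisfies $D\le J=O(D^{1/d})$ ([NW]), so it determines $J$ only up to a power of $n$. The hardness results for numerical discrepancy in [GSW] and [GKWW] need a dimension that grows with the input. We know of no earlier polynomial exact algorithm for $J$ on planar grids, and of no earlier hardness result for $J$ in fixed dimension.

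### 1.2 Bichromatic discrepancy and convex hypotheses

For a coloring $\chi:S\to\{-1,+1\}$, let $\Delta(S,\chi)$ be the maximum of $|\sum_{p\in S\cap C}\chi(p)|$ over convex $C$. Maximizing this sum without the absolute value is the same as finding a convex hypothesis of least empirical error ([DGM]). In the plane, dynamic programming does this in polynomial time ([EORW], [F], [BDL]). So Theorem 2 separates the numerical from the bichromatic problem, unless P = NP. For rectangles, [DGM] solve both by nearly the same method.

Knauer and Werner ([KW]) proved that the bichromatic problem is NP-hard in three dimensions. Abam, Lavasani and Pankratov ([ALP]) proved that the version without the absolute value is hard to approximate in four dimensions. Their result does not carry over to discrepancy, because the negative points that enforce the constraints can themselves form a set of large discrepancy. In section 4 the constraints are enforced by convexity alone.

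### 1.3 Extremal convex sets in computational geometry

Chang and Yap ([CY]) find the largest convex subset of a simple polygon in polynomial time, and [DHT] approximate the largest convex set that avoids given points. The midpoint condition of Lemma 3 is the balanced chord condition of [CY]. Our problem differs in that a point may be enclosed for a price, and this is the source of its hardness in the plane.

Section 3.2 adapts the lifting constructions of [KW] and [ALP]. Section 3.3 combines the hierarchy of Dobkin and Kirkpatrick ([DK]) with the method of recursing on cheap separators, due to Adamaszek and Wiese ([AW]) and applied to halfspaces in [MRR]. Section 4 amplifies a gap with lexicographic graph products, as in [GJ].

We use one standard fact throughout. Divide $[0,1]^d$ into $N^d$ equal cells. By Steiner's formula, the boundary of a convex subset $C$ of the cube meets at most $\beta_dN^{d-1}$ cells, where $\beta_d$ depends only on $d$. Hence, if $G$ consists of one point from each cell,

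$$\left|\frac{|G\cap C|}{N^d}-\mathrm{vol}(C)\right|\le\frac{\beta_d}{N}.\tag{1}$$

## 2. The 2-d case

### 2.1 The problem

We call $\nu(C)$ the *excess* of $C$ and $-\nu(C)$ its *deficit*. The excess is maximized by the convex hull of a subset of $S$. The deficit is the difficult side.

*Lemma 1:* The maximum deficit is attained by a nonempty open convex polygon in the unit square.

*Proof:* A small empty disc has positive deficit. Replacing a convex set by the interior of its part in the square does not decrease its deficit, so consider a nonempty open convex $C$ in the square. Let $E=S\setminus C$. Each $p\in E$ lies on the boundary of an open halfplane that contains $C$. These halfplanes cut from the open square a polygon that contains $C$ and no further points of $S$.

For fixed $E$, the area of such an intersection is a continuous function of the directions of the halfplanes, so it has a maximum $a(E)$. The polygon that attains it contains at most $n-|E|$ points. It remains to take the $E$ that maximizes $a(E)-(n-|E|)/n$. □

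We call such a polygon *optimal*. The next lemma is the dynamic program of [EORW].

*Lemma 2:* Let $V$ be a finite set of rational points in the square. In time polynomial in $n$ and $|V|$ we can find the maximum deficit of an open convex polygon with vertices in $V$, and the maximum excess of the convex hull of a subset of $V$.

*Proof:* Points and segments are checked directly. For polygons, try each $o\in V$ as the lexicographically least vertex. The other vertices form a sequence $v_1,\dots,v_k$ of strictly increasing angle around $o$ that turns left at every step, and every such sequence with $k\ge2$ gives a convex polygon. Its interior is the disjoint union of the open triangles $ov_iv_{i+1}$ and the open segments $ov_i$, $1<i<k$. Its closure adds the open edges and the vertices. Since $\nu$ is additive, both problems are longest path problems in an acyclic graph whose nodes are the pairs $(v_i,v_{i+1})$. □

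### 2.2 An exact algorithm

Let $S^+$ consist of $S$ and the corners of the square. An edge is *rigid* if its line contains two points of $S^+$, and *free* otherwise.

*Lemma 3:* An optimal polygon $P$ has at most $n+4$ edges, and the midpoint of each free edge belongs to $S$.

*Proof:* Let $e$ be an edge that is not on a side of the square. Let $P'$ be the part of the open square inside the open halfplanes of the other edges. The line of $e$ meets $P'$ in the relative interior of $e$. This must contain a point $p\in S$, or else we could push $e$ outward and gain area without gaining a point. The bound on the number of edges follows.

If $e$ is free, a small rotation of its line about $p$ does not change $S\cap P$. Let $r$ be the radial function of $P'$ about $p$. The area of the rotated polygon is $\frac12\int_\theta^{\theta+\pi}r^2$, with derivative $\frac12(r(\theta+\pi)^2-r(\theta)^2)$. The derivative must vanish at $P$, so $p$ bisects $e$. □

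*Lemma 4:* Suppose that all coordinates of $S$ are multiples of $1/U$. There is an optimal polygon each of whose vertices lies in $\frac1{qU}\mathbb Z^2$ for some positive integer $q\le2U^2$, which may depend on the vertex.

*Proof:* Scale by $U$, so that $S^+\subset\mathbb Z^2$. Let $A=\{-U,\dots,U\}^2$. Every line through two points of $S^+$ has a normal in $A$. Define the *rank* of a point $v$ as the dimension of the span of

$$A(v)=\{a\in A: a\cdot v\in\mathbb Z\}.$$

By Cramer's rule, a point of rank 2 has the required form. Among the optimal polygons with fewest vertices, choose one with the largest sum of ranks. Suppose that it has a vertex $v$ of rank less than 2.

Let $K$ be the set of vertices reachable from $v$ along free edges. By Lemma 3, the ends of a free edge add up to a vector in $2\mathbb Z^2$. So $A(\cdot)$ is constant on $K$. Also, the free edges on $K$ do not form an odd cycle, since this would make $v$ integral. We can therefore give the vertices of $K$ signs that alternate along free edges.

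Choose $u\ne0$ orthogonal to $A(v)$, and move each vertex of $K$ by $\pm tu$ according to its sign. The midpoints of the free edges stay fixed. Let $t^*$ be the first positive time at which one of the following happens:

1. The vertices cease to be in strictly convex position.
2. Some $a\in A$ with $a\cdot u\ne0$ enters $A(v(t))$.

This time exists because $A$ contains the unit vectors.

Consider $0\le t<t^*$, or a small negative $t$. Each coordinate of a moving vertex is constant or avoids the integers, so the polygon stays in the square. A rigid edge with an end in $K$ has a normal in $A(v)$, so its line does not move. Neither does the line of a free edge parallel to $u$. Every other free edge on $K$ rotates about its midpoint and never becomes parallel to $u$. Its line cannot reach a second point of $S$, since that would be an event of type 2. Thus the polygon contains the same points of $S$ throughout.

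All displacements are parallel, so the area is an affine function of $t$. By optimality it is constant. A point interior to the polygon at time $t^*$ is also interior slightly earlier, so the polygon at time $t^*$ is optimal. But it has either fewer vertices, or as many vertices and a larger sum of ranks. This is a contradiction. □

*Algorithm 1:*

1. Compute the maximum excess, using Lemma 2 with $V=S$.
2. List the points of the square that lie in $\frac1{qU}\mathbb Z^2$ for some $q\le2U^2$.
3. Compute the maximum deficit, using Lemma 2 with this list as $V$.
4. Return the larger of the two values.

*Theorem 1:* Let $S\subset[0,1]^2$. If all coordinates are multiples of $1/U$, we can compute $J(S)$ exactly in time polynomial in $n$ and $U$. For arbitrary rational coordinates, we can approximate it within $1+\epsilon$ in time polynomial in $n$ and $1/\epsilon$.

*Proof:* The list in step 2 has $O(U^8)$ points, and Algorithm 1 is correct by Lemma 4. For the approximation, use instead the vertices of the grid with $N=\lceil 2\beta_2n/\epsilon\rceil$, where $\epsilon\le1$. The interior of the hull of the cells inside an optimal polygon contains no new points. It loses area at most $\beta_2/N\le\epsilon J(S)/2$. □

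Planar Hammersley sets, Halton sets and lattice rules have $U=n^{O(1)}$, so the exact algorithm is polynomial for them. Its exponent is large, and we have not tried to reduce it.

### 2.3 NP-completeness

We reduce from Subset Sum ([GJ]). The input consists of integers $w_1,\dots,w_m$ and a target $0\le T\le\sum w_j$. We may assume that $W\le w_j<2W$ for some $W$. Indeed, given positive $u_1,\dots,u_k$ and a target $0\le t\le\sum u_j$, let $W=1+\sum u_j$. Then the numbers $W+u_j$ together with $k$ copies of $W$, and the target $kW+t$, form an equivalent instance.

The reduction rests on the fact that the midpoint rule overestimates the integral of a concave function unless the function is affine. We cut the square into vertical strips and place a column of points in the middle of each. A convex set that is best possible in every strip must have a straight roof over each strip. Some columns allow two heights for the roof, and the pieces fit together only if the choices add up to $T$.

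*The strips.* Let $M=2m+6$ and $n=1600M^4$. Cut the square at $0=t_0<\dots<t_M=1$. Strip $i$ has width $\ell_i=t_i-t_{i-1}$ and center $x_i$. For $j=1,\dots,m$, strip $2j+2$ is a *choice strip* and has width $\lambda W/w_j$. The other strips have width $\lambda$, where $\lambda$ makes the widths add up to 1. Thus $\ell_i\ge1/(2M)$. Put

$$\eta_i=\frac1{n\ell_i},\qquad\kappa=\frac1{n\lambda W}.$$

Then $\eta_{2j+2}=\kappa w_j\le2M/n$, and so $2\kappa\sum w_j\le2M^2/n$.

*The columns.* Let $\phi$ be the continuous piecewise affine function that equals $0.95$ on $[0,t_3]$ and whose slope drops by $1/(100M)$ at each of $t_3,\dots,t_{M-3}$. So $0.94\le\phi\le0.95$. Let

$$a_i=\phi(x_i)\quad(i\le M-3),\qquad a_i=\phi(x_i)-2\kappa T\quad(i>M-3).$$

All $a_i$ exceed $0.9$. Column $i$ consists of the points $(x_i,a_i+k\eta_i/2)$, $k=0,1,2,\dots$, that lie in the square. In a choice strip we omit the point with $k=1$.

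*The remaining points.* The columns have at most $n/5+M\le n/4$ points. We complete $S$ to $n$ points with three groups of at least $n/4$ equally spaced points. They lie on the segments $[0,0.1]\times\{0\}$, $[0.9,1]\times\{0\}$ and $\{0\}\times[0.9,1]$.

Finally let $B=\sum\ell_ia_i>0.9$. The construction takes polynomial time.

*Lemma 5:* Let $C$ be an open convex subset of the square, and let $g(x)$ be the length of its vertical chord at $x$. Let $D_i$ be the deficit of the part of $C$ in strip $i$. Then $D_i\le\ell_ia_i$. Equality implies both of the following:

- On the strip, $g$ agrees almost everywhere with a positive affine function.
- Either $g(x_i)=a_i$, or strip $i$ is a choice strip and $g(x_i)=a_i+\eta_i$.

*Proof:* The function $g$ is at most 1, and it is concave on the open interval where it is positive. If $g(x_i)=0$, the area in the strip is at most $\ell_i/2$. Otherwise let $L$ be an affine function with $L(x_i)=g(x_i)$ and $L\ge g$ on that interval. If $L$ has a zero in the strip, the area is at most $\ell_i/2+\ell_i/4$. In both cases $D_i<\ell_ia_i$.

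In the remaining case $L$ is positive on the strip. The area is then at most $\ell_ig(x_i)$, with equality only if $g=L$ almost everywhere. Let $(y,y')$ be the chord at $x_i$, and let $c$ be the number of points of $S$ on it. Then

$$D_i\le\ell_i(y'-y)-c/n.$$

If $y\ge a_i$, this is less than $\ell_ia_i$. If $y'\le a_i$, it is at most $\ell_ia_i$, with equality only for the chord $(0,a_i)$. Otherwise $y<a_i$ and $a_i+(k-1)\eta_i/2<y'\le a_i+k\eta_i/2$ for some $k\ge1$, so

$$D_i\le\ell_ia_i+(k/2-c)/n.$$

In an ordinary strip $c=k$, and the last term is negative. In a choice strip $c=\max(1,k-1)$, and the last term is negative unless $k=2$. For $k=2$ it is zero, and equality needs the chord $(0,a_i+\eta_i)$. □

*Theorem 2:* Given a set $S$ of rational points in $[0,1]^2$ and a rational $B$, all written in binary, it is NP-complete to decide whether $J(S)\ge B$.

*Proof:* A certificate is a subset of $S$, or the polygon of Lemma 4 with $U$ the product of all denominators. By Lemmas 3 and 4 it has polynomial length. So the problem is in NP.

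Now take the set $S$ constructed above. A convex set either misses one of the three boundary groups or contains a triangle of area at least $0.36$. So every excess is at most $3/4<B$. By Lemmas 1 and 5, $J(S)\ge B$ if and only if some open convex set gives equality in every strip.

Suppose that one does. Its chord function $g$ is then concave on $(0,1)$ and affine on each strip. Put $e=g-\phi$. On the first three strips $e$ is concave and vanishes at $x_1,x_2,x_3$. So it vanishes on $[x_1,x_3]$, and hence on all three strips. In the same way $e=-2\kappa T$ on the last three strips. In between, there are $\sigma_j\in\{0,1\}$ such that

$$e(t_{2j+1})+e(t_{2j+2})=2\sigma_j\kappa w_j,\qquad e(t_{2j+2})+e(t_{2j+3})=0.\tag{2}$$

Starting from $e(t_3)=0$, we get $e(t_{M-3})=-2\kappa\sum\sigma_jw_j$. Therefore $\sum\sigma_jw_j=T$.

Conversely, suppose that $\sum\sigma_jw_j=T$. Define a continuous function $e$, affine on each strip, by (2) and by the values $0$ and $-2\kappa T$ on the first and last three strips. Then $|e|\le2M^2/n$, so its slopes are at most $8M^3/n$ in absolute value. The slope changes only at $t_3,\dots,t_{M-3}$, each time by at most $16M^3/n=1/(100M)$. Hence $\phi+e$ is concave, with values in $(0,1)$. The open region under its graph has area $B+\sum\sigma_j/n$ and contains $\sum\sigma_j$ points. Its deficit is $B$. □

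## 3. The 3-d case

### 3.1 From weight functions to point sets

Our remaining hardness proofs construct a function $F$ and estimate

$$\|F\|=\sup_{C\text{ convex}}\Big|\int_CF\Big|.$$

The next lemma turns $F$ into a point set.

*Lemma 6:* Fix $d\ge3$. Let $F=\sum_{j=1}^mc_j1_{A_j}$, where the $A_j$ are disjoint convex sets in $[0,1]^d$ given by rational linear inequalities, the $c_j$ are integers with $|c_j|\le K$, and $\int F=0$. For $0<\delta<1$, in time polynomial in the input length, $K$ and $1/\delta$, we can construct a point set $S$, a colored set $(S',\chi)$ and an integer $N$ such that

$$\big|KJ(S)-\|F\|\big|\le\delta,\qquad\big|N^{-d}\Delta(S',\chi)-\|F\|\big|\le\delta.$$

The coordinates of $S$ have a common denominator $U\le|S|$.

*Proof:* Take the least $N\ge4$ for which $E=\beta_dK(m+1)/N$ is at most $\delta/2$. For $i=1,\dots,2K$, let $G_i$ consist of the points at a fraction $i/(2K+1)$ along the main diagonal of each of the $N^d$ cells. A point $x\in G_i$ belongs to $S$ if $i\le K+F(x)$.

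Let $C$ be a convex subset of the cube. Applying (1) to $C$ and to the sets $C\cap A_j$ gives

$$\Big|N^{-d}|S\cap C|-K\,\mathrm{vol}(C)-\int_CF\Big|\le E.$$

For the whole cube this says that $\big|N^{-d}|S|-K\big|\le E$. Hence $N^{-d}|S\cap C|$ differs from $K|S\cap C|/|S|$ by at most $E$, and $K\nu(C)$ differs from $\int_CF$ by at most $2E$. Also $U=(2K+1)N\le KN^d/2\le|S|$.

A point $x\in G_i$ belongs to $S'$ if $i\le|F(x)|$, and its color is the sign of $F(x)$. The second estimate follows from (1) in the same way. □

We will define $F$ in a larger cube of polynomial side. Scaling it to the unit cube divides $\|F\|$ by the volume of the larger cube.

### 3.2 Hardness on a grid

Write $\alpha(G)$ for the independence number of a graph. A *lattice graph* has its vertices in $\{1,\dots,R\}^2$, with $R$ given in unary. The ends of each edge differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$.

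*Lemma 7:* Computing $\alpha$ is NP-hard for lattice graphs.

*Proof:* It is NP-hard for planar graphs of maximum degree 3 ([GJ]). In polynomial time such a graph can be drawn in a square grid of polynomial size, with the edges as internally disjoint grid paths ([TT]). Scale the drawing by 4. On each path, take one segment of length 4 that comes from a unit edge, and replace its second unit step by a detour:

- A step from $(4i+1,4j)$ to $(4i+2,4j)$ is routed through $(4i+2,4j+1)$.
- A step from $(4i,4j+1)$ to $(4i,4j+2)$ is routed through $(4i+1,4j+2)$.

The paths remain internally disjoint and now have odd length. Replacing an edge by a path of length $2s+1$ increases $\alpha$ by exactly $s$. □

*Theorem 3:* For $S\subset[0,1]^3$, computing $J(S)$ is NP-hard even if the coordinates have a common denominator $U\le n$. There is no fully polynomial approximation scheme unless P = NP.

*Proof:* Let $G=(V,E)$ be a lattice graph. The form $q(p)=p_1^2-p_1p_2+p_2^2$ is at least 1 on nonzero integer vectors, and it equals 1 on the edge vectors. Lift each point $p$ to $\hat p=(p,q(p))$. Let $F$ be supported on cubes of side $1/(50R)$, with the following centers and values:

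- Value $1$ at $\hat v$, for each $v\in V$.
- Value $-1$ at $(\hat u+\hat v)/2$, for each $uv\in E$.
- Value $|V|+|E|$ at the origin.
- Value $-|V|$ at each of $(\pm1,0,0)$.

The cubes are disjoint and $\int F=0$. Taking the volume of one cube as the unit, we claim that

$$\|F\|=\alpha(G)+|V|+|E|.$$

Let $C$ be convex. Suppose that it contains fractions $x$ and $x'$ of two cubes. By the Brunn–Minkowski inequality, it contains at least a fraction $\min(x,x')$ of the cube halfway between them. Let $x_v$ be the fraction at $\hat v$, and let $X_t=\{v:x_v>t\}$. The cubes of the first two kinds contribute at most

$$\sum_vx_v-\sum_{uv\in E}\min(x_u,x_v)=\int_0^1\big(|X_t|-|E(X_t)|\big)\,dt\le\alpha(G),$$

where $E(X_t)$ is the set of edges inside $X_t$. They contribute at least $-|E|$. The last three cubes contribute at most $|V|+|E|$. By the same halfway argument, they contribute at least $-|V|$. This proves the upper bound.

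For the lower bound, let $X$ be a maximum independent set. Let $C$ be the hull of the cubes at the origin and at $\hat v$, $v\in X$. For a lattice point $u$, the function

$$h_u(p,y)=y-q(p)+q(p-u)$$

is affine, and $h_u(\hat p)=q(p-u)$. For the points $u$ used below, it stays within $1/20$ of its central value on each cube.

Every edge has an end $u\notin X$. Then $h_u$ is $1/2$ at the center of the edge's cube and at least 1 at the centers that define $C$. For $u=(\pm1,0)$, the function $h_u$ is $-1$ at $(\pm1,0,0)$ and nonnegative at the centers that define $C$. So $C$ misses all negative cubes, and the claim follows.

Apply Lemma 6 with $\delta$ equal to a tenth of the scaled volume of one cube. Then $J(S)$ determines $\alpha(G)$, and so does an approximation within $1+1/(10(|V|+|E|))$. □

### 3.3 An approximation algorithm

We work with a finite set $X\subset\mathbb R^3$ that has integer weights. Let $w(C)$ be the weight of $X\cap C$, and let $\Delta_w$ be the maximum of $|w(C)|$ over convex $C$. We first replace this signed problem by a packing problem with positive weights, and then solve the packing problem with separators.

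Let $T$ be a box with $X$ in its interior. For each subset of $X$ that can be cut off by a plane avoiding $X$, fix one closed halfspace that realizes it and has no point of $X$ on its boundary. The resulting family $\mathcal H$ has $O(|X|^3)$ members and can be computed in polynomial time. A point *violates* a halfspace if it lies outside it.

For $f\in\mathcal H$ and $\Gamma\subset\mathcal H$ with $|\Gamma|\le11$, put $c=(f,\Gamma)$ and

$$Q_c=\Big(T\cap\bigcap\Gamma\Big)\setminus f,\qquad B_c=T\cap\bigcap\Gamma\cap f.$$

We call $c$ a *cap* if $w(Q_c)\ne0$ and the boundary plane of each member of $\Gamma$ meets $Q_c$. Its *value* is $|w(Q_c)|$. The set $Q_c$ contains a point of $X$, so it has interior points.

Two caps $c,c'$ are *compatible* if $Q_c\subset B_{c'}$ and $Q_{c'}\subset B_c$. In that case $Q_c$ and $Q_{c'}$ are disjoint. A *packing* is a family of pairwise compatible caps, and its value is the sum of their values. Let $\Lambda$ be the largest value of a packing.

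*Lemma 8:* From a packing of value $A$ we can construct a convex set $C$ with $|w(C)|\ge A/2$.

*Proof:* Let $C_0$ be the intersection of $T$ with all members of all the sets $\Gamma$ in the packing. By compatibility, $C_0\setminus f=Q_c$ for each cap $c=(f,\Gamma)$ of the packing. So we can remove any selection of the disjoint sets $Q_c$ from $C_0$ and keep a convex set. Remove those of positive weight, or those of negative weight. The weights of the two results differ by $A$. □

*Lemma 9:* $\Delta_w\le|w(X)|+(1+24\ln|X|)\Lambda$.

*Proof:* Let $C$ attain $\Delta_w$. We may assume that $C\cap X\ne\emptyset$. Separate each point of $X\setminus C$ from the hull of $C\cap X$. This gives $H\subset\mathcal H$, with $|H|\le|X|$, such that $P=T\cap\bigcap H$ is three-dimensional and $w(P)=w(C)$. Delete redundant members one at a time, so that each member of $H$ defines its own facet of $P$. Let $\Gamma_f$ be the set of members of $H$ whose facets share an edge with the facet of $f$. Let $Q_f=(T\cap\bigcap\Gamma_f)\setminus f$.

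We claim that a point $x\in Q_f$ violates no member of $H$ other than $f$. Suppose otherwise. Walk toward $x$ from a point in the relative interior of the facet of $f$. Stop at the first point $z$ that lies on the plane of some $g\in H\setminus\{f\}$ violated by $x$. Then $z$ violates only $f$. The hull of $z$ and the facet of $g$ is two-dimensional and has points strictly on both sides of the plane of $f$. So it meets this plane in a segment of positive length, and the segment lies in $P$. Thus $g\in\Gamma_f$, which contradicts $x\in Q_f$.

The adjacency graph on $H$ is planar, so at least half of its vertices have degree at most 11. Among these there is an independent set $I$ with $|I|\ge|H|/24$. By the claim, deleting $I$ from $H$ enlarges $P$ by the disjoint union of the sets $Q_f$, $f\in I$. The claim also shows that the pairs $(f,\Gamma_f)$, $f\in I$, satisfy the compatibility condition.

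Discard the pairs with $w(Q_f)=0$. From each remaining $\Gamma_f$, drop the members whose planes miss $Q_f$. By convexity this does not change $Q_f$, so compatibility is preserved. We obtain a packing, and so deleting $I$ changes $w(P)$ by at most $\Lambda$. After at most $1+24\ln|X|$ such rounds $H$ is empty and $w(P)=w(X)$. □

We now look for a good packing. The first step is a fact about polytopes.

*Lemma 10:* Suppose that a point of a polytope $P$ violates two halfspaces $f$ and $g$. Then some vertex that violates $f$ is equal or adjacent to some vertex that violates $g$.

*Proof:* Let $\tilde f,\tilde g$ be affine functions that are positive exactly outside $f,g$. The function $\min(\tilde f,\tilde g)$ attains its positive maximum on $P$ at a vertex of $P\cap\{\tilde f\le\tilde g\}$ or of $P\cap\{\tilde f\ge\tilde g\}$. That point lies on an edge of $P$. Each of $\tilde f,\tilde g$ is positive at an end of this edge. □

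For a packing $R$, let $P_R=T\cap\bigcap_{c\in R}B_c$. If a cap $c$ is compatible with all of $R$, then $Q_c\subset P_R$. So the set $V_c$ of vertices of $P_R$ outside $B_c$ is nonempty.

A *split* consists of a packing $R$ and a partition $(V_1,Z,V_2)$ of the vertices of $P_R$ with no edge between $V_1$ and $V_2$. Its *side* $\mathcal A_i$ is the set of caps $c$ that are compatible with all of $R$ and have $V_c\subset V_i$.

*Lemma 11:* Every cap $c\in\mathcal A_1$ is compatible with every cap $c'\in\mathcal A_2$.

*Proof:* A point of $Q_c\setminus B_{c'}$ would lie in $P_R$ and violate a halfspace of $c$ and a halfspace of $c'$. By Lemma 10, $V_1$ and $V_2$ would then meet or be adjacent. The other inclusion is symmetric. □

The next lemma uses two known theorems.

- In a weighted set system of bounded VC-dimension, some $O(\epsilon^{-1}\log\epsilon^{-1})$ elements meet every range that has more than a fraction $\epsilon$ of the weight ([HW]).
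- The vertices of a planar graph on $k$ vertices with nonnegative costs have a partition $(V_1,Z,V_2)$ in which $|Z|=O(\sqrt k)$, no edge joins $V_1$ to $V_2$, and each $V_i$ has at most $2/3$ of the cost ([LT]).

*Lemma 12:* Let $\mathcal F$ be a packing of value $A$, and let $0<\delta\le1/2$. There is a split with $R\subset\mathcal F$ and $|R|\le r(\delta)=O(\delta^{-2}\log^2\delta^{-1})$ such that:

- Each $\mathcal F\cap\mathcal A_i$ has value at most $2A/3$.
- The caps of $\mathcal F$ outside $R\cup\mathcal A_1\cup\mathcal A_2$ have value at most $\delta A$.

*Proof:* Each $x\in T$ defines the range $\{c\in\mathcal F:x\notin B_c\}$. Any $k$ caps involve at most $12k$ planes, and so induce $O(k^3)$ ranges. Hence the VC-dimension is bounded. Let $R$ be an $\epsilon$-net for the values, with $\epsilon$ fixed below. If $R=\mathcal F$ we are done. Otherwise $P_R$ is three-dimensional, and its graph is planar with $O(|R|+1)$ vertices. The range of each vertex misses $R$, so it has value at most $\epsilon A$.

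We claim that $V_c$ is connected in this graph for each $c=(f,\Gamma)\in\mathcal F\setminus R$. The vertices that violate a single halfspace are connected, since monotone paths lead from them to the face of greatest violation. Suppose that a vertex $z$ violates some $g\in\Gamma$. Take a point of $Q_c$ on the plane of $g$ and move it slightly toward $z$. It stays in $P_R$ and now violates both $f$ and $g$. By Lemma 10, the vertices that violate $g$ meet or are adjacent to those that violate $f$. This proves the claim.

Charge the value of each such $c$ to one vertex of $V_c$, and apply the separator theorem. A set $V_c$ that misses $Z$ lies inside $V_1$ or inside $V_2$, and the caps on each side have value at most $2A/3$. The caps for which $V_c$ meets $Z$ have value at most

$$|Z|\,\epsilon A=O\big(\sqrt{\epsilon\log\epsilon^{-1}}\big)A.$$

It suffices to take for $\epsilon$ a small constant multiple of $\delta^2/\log\delta^{-1}$. □

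Let $L\ge1$ be the least integer with $(3/2)^L>\sum_{p\in X}|w(p)|$, and let $\delta=1/(2L)$. The following procedure receives a set $\mathcal U$ of caps and a depth $j$.

*Algorithm 2:*

1. If $j=0$, return the empty packing.
2. For each split with $R\subset\mathcal U$ and $|R|\le r(\delta)$:

   (a) Run the procedure on $\mathcal U\cap\mathcal A_1$ and on $\mathcal U\cap\mathcal A_2$, with depth $j-1$.

   (b) Form the union of $R$ and the two answers.
3. Return the union of largest value.

*Theorem 4:* For $S\subset[0,1]^3$, we can find a convex set $C$ with $|\nu(C)|\ge J(S)/O(\log n)$ deterministically in time $n^{O(\log^4n)}$. The same factor and time hold for $\Delta(S,\chi)$.

*Proof:* By Lemma 11, Algorithm 2 returns a packing. Suppose that $\mathcal U$ contains a packing of value $A<(3/2)^j$. We claim that the answer has value at least $(1-\delta)^jA$. For $j=0$ this holds because values are positive integers. For $j>0$ it follows by induction, using the split of Lemma 12.

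Run the procedure on all caps with depth $L$. Since $\Lambda<(3/2)^L$, the answer has value at least $\Lambda/2$. By Lemmas 8 and 9, either $T$ or the convex set obtained from this packing has $|w(C)|\ge\Delta_w/O(\log|X|)$. There are $|X|^{O(1)}$ caps and $|X|^{O(r(\delta))}$ splits in each call. So the time is $|X|^{O(r(\delta)L)}\le|X|^{O(L^4)}$.

For the bichromatic problem take $X=S$ and $w=\chi$. For the numerical problem let $N=\lceil\beta_3n^2\rceil$. Give weight $N^3$ to each point of $S$ and weight $-n$ to the center of each of the $N^3$ cells, adding the weights of coinciding points. By (1), $w(C)/(nN^3)$ differs from $\nu(C)$ by at most $n^{-2}\le J(S)/n$. For large $n$ this affects the approximation factor by a constant, and for bounded $n$ a single point of $S$ suffices. In both problems $|X|=n^{O(1)}$ and $L=O(\log n)$. □

## 4. Higher dimensions

Algorithm 2 depends on the planarity of the graph of a three-dimensional polytope. We now show that no comparable algorithm exists in four dimensions, unless NP $\subseteq$ QP.

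We use thin plates that are positive on the upper side and negative on the lower side. A convex set gains noticeably from a plate only if its boundary runs along the plate. We place the plates so that the lower boundary of a convex set can run along a collection of them exactly when the collection is independent in a given graph.

### 4.1 Encoding a graph by affine functions

There are constants $D$ and $\gamma>0$ for which the following is NP-hard ([PY], [ALMSS]). Given a graph of maximum degree at most $D$ and an integer $K$, distinguish $\alpha\ge K$ from $\alpha\le(1-\gamma)K$.

We may assume that $K$ is at least 2 and at least a fraction $1/(D+1)$ of the number of vertices. Subdividing every edge twice adds the number of edges to $\alpha$. So the problem remains NP-hard, with a smaller $\gamma$, for the subdivided graph $G$.

Let $G$ have $m$ vertices. Number them by even integers $t_g\in\{2,4,\dots,2m\}$. We require $t_{g'}=t_g+2$ whenever $a,g,g',b$ is the path that replaces an original edge. Orient this path by $g\to a$, $g\to g'$ and $g'\to b$.

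For a subdivision vertex $g$, let $s_g$ be the number of the original vertex to which it points. For an original vertex, let $s_g=0$. Let $c_g=3$ for the first subdivision vertex of each path, and $c_g=1$ for all other vertices. Define the monic quartic

$$q_g(t)=(t-t_g)(t-t_g-c_g)\big((t-s_g)^2-1\big).$$

Then $q_g(t_g)=0$. For $h\ne g$, the value $q_g(t_h)$ is a nonzero integer, and it is negative exactly when $g\to h$.

Let $x_g=(t_g,t_g^2,t_g^3)$. Let $L_g$ be the affine function on $\mathbb R^3$ with $L_g(t,t^2,t^3)=t^4-q_g(t)$. Then

$$L_h(x_h)-L_g(x_h)=q_g(t_h).\tag{3}$$

Let $B=m^{O(1)}$ be a positive integer that bounds all $|x_g|$, $|\nabla L_g|$ and $|L_g(0)|$. Put $\sigma=1/(100B^2)$.

We amplify the gap by nesting scaled copies of this configuration. Consider the $M=m^k$ words of length $k$ whose letters are vertices of $G$. Write $u\to v$ if $u_i\to v_i$ at the first position $i$ where the words differ. We never have both $u\to v$ and $v\to u$. The underlying graph is the $k$-th lexicographic power of $G$, and its independence number is $\alpha(G)^k$. Define

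$$X_i(u)=\sum_{j=1}^{i}\sigma^{j-1}x_{u_j},\qquad L_u(x)=\sum_{i=1}^k\sigma^{2(i-1)}L_{u_i}\!\left(\frac{x-X_{i-1}(u)}{\sigma^{i-1}}\right).$$

Let $Q_u\subset\mathbb R^3$ be the cube of side $\sigma^k$ centered at $X_k(u)$, and let $\mu=\sigma^{2k}$.

*Lemma 13:* Let $u\ne v$ and $x\in Q_v$. If $u\to v$, then $L_v(x)-L_u(x)\le-\mu$. Otherwise $L_v(x)-L_u(x)\ge\mu$.

*Proof:* Suppose that the words first differ at position $i$, with $u_i=g$ and $v_i=h$. The terms before position $i$ cancel. The point $\xi=(x-X_{i-1}(v))/\sigma^{i-1}$ is within $3B\sigma$ of $x_h$. So by (3), $L_h(\xi)-L_g(\xi)$ is within $6B^2\sigma$ of $q_g(t_h)$.

For $j>i$, both $X_{j-1}(u)$ and $X_{j-1}(v)$ are within $4B\sigma^{i-1}$ of $x$. The $j$-th term of either function is therefore at most

$$\sigma^{2(j-1)}\big(B+4B^2\sigma^{i-j}\big)\le5B^2\sigma^{2(i-1)}\sigma^{j-i}$$

in absolute value. Summing over $j$ and both words, we find that $(L_v(x)-L_u(x))/\sigma^{2(i-1)}$ is within $26B^2\sigma<1/2$ of the nonzero integer $q_g(t_h)$. The lemma follows, since $\sigma^{2(i-1)}/2\ge\mu$. □

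### 4.2 Hardness of approximation

The union of the cubes $Q_v$ has diameter at most $R=6B$, and each cube has volume $\omega=\sigma^{3k}$. Let

$$s=\frac{\omega}{13MR^2},\qquad\theta=\frac{\mu s}{4R}\le\frac\mu4.$$

The *plate* of the word $v$ consists of the two convex sets

$$A_v^{\pm}=\{(x,y)\in Q_v\times\mathbb R:\ 0<\pm(y-L_v(x))<\theta\}.$$

By Lemma 13 all these sets are disjoint. Let $F=\sum_v(1_{A_v^+}-1_{A_v^-})$. Then $\int F=0$.

*Lemma 14:* $\theta\omega\,\alpha(G)^k\le\|F\|\le\theta\omega\,(\alpha(G)^k+3)$.

*Proof:* Let $I$ be a maximum independent set of words, and let

$$C=\{(x,y):y>\max_{u\in I}L_u(x)\}.$$

For $v\in I$, the maximum equals $L_v$ on $Q_v$ by Lemma 13. So the plate of $v$ contributes $\theta\omega$ to $\int_CF$. Since $C$ is closed under upward translation, no plate makes a negative contribution. This gives the lower bound.

For the upper bound we may take $C$ open and bounded. Then $C=\{(x,y):x\in\Omega,\ \phi(x)<y<\psi(x)\}$, where $\Omega$ and $\phi$ are convex and $\psi$ is concave. Put

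$$Z_v=\{x\in Q_v\cap\Omega:|\phi(x)-L_v(x)|<\theta\},$$

and define $Z_v'$ in the same way with $\psi$. Over a point $x\in Q_v\setminus(Z_v\cup Z'_v)$, the set $C$ contains all of the plate's vertical segment or none of it. So the plate contributes at most $\theta\,\mathrm{vol}(Z_v\cup Z'_v)$ in absolute value. Call $v$ a *lower word* if $\mathrm{vol}(Z_v)\ge\omega/M$, and an *upper word* if $\mathrm{vol}(Z'_v)\ge\omega/M$.

Let $u\ne v$ be lower words, and fix $x\in Z_v$. Some ray from $x$ contains two points of $Z_u$ at distance at least $s$. Otherwise integration in polar coordinates would give $\mathrm{vol}(Z_u)\le4\pi R^2s<\omega/M$. Call the nearer point $z$ and the farther point $z'$. Then $z=\lambda x+(1-\lambda)z'$ with $\lambda\ge s/R$. The function $e=\phi-L_u$ is convex, so

$$-\theta<e(z)\le\lambda e(x)+\theta.$$

Hence $e(x)>-2\theta R/s=-\mu/2$, and $L_v(x)-L_u(x)>e(x)-\theta>-\mu$. By Lemma 13 we do not have $u\to v$. So the lower words form an independent set.

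For two upper words $u\ne v$, the same argument with the convex function $L_u-\psi$ gives $L_v(x)-L_u(x)<\mu$ at a point of $Q_v$. This forces $u\to v$. By symmetry $v\to u$, which is impossible. So there is at most one upper word.

Thus at most $\alpha(G)^k+1$ words are lower or upper, and each contributes at most $\theta\omega$ in absolute value. Each of the others contributes at most $2\theta\omega/M$. □

*Theorem 5:* Fix $d\ge4$ and $0<\epsilon<1$. For $S\subset[0,1]^d$:

1. No polynomial time algorithm approximates $J(S)$ within a constant factor, unless P = NP.
2. No quasi-polynomial time algorithm approximates $J(S)$ within $2^{(\log n)^{1-\epsilon}}$, unless NP $\subseteq$ QP.

Both statements hold even if the coordinates have a common denominator $U\le n$. They also hold for $\Delta(S,\chi)$ on colored sets of rational points.

*Proof:* The plates lie in a cube of side $m^{O(1)}$, and $M$ and $1/(\theta\omega)$ are $m^{O(k)}$. Scale to the unit cube. If $d>4$, let $F$ be constant in the additional coordinates. This does not change $\|F\|$, because every slice of a convex set is convex.

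Take the scaled value of $\theta\omega$ as the unit, and apply Lemma 6 with an error of one unit. In time $m^{O(k)}$ we obtain an instance of either problem with $n\le m^{O(k)}$ points. By Lemma 14, its normalized discrepancy is

- at least $K^k-1\ge K^k/2$ units if $\alpha(G)\ge K$;
- at most $\alpha(G)^k+4\le5(1-\gamma)^kK^k$ units if $\alpha(G)\le(1-\gamma)K$.

So an approximation within a factor less than $(1-\gamma)^{-k}/10$ distinguishes the two cases.

For the first statement, take $k$ to be a large constant. For the second, take $k=\lceil(\log m)^c\rceil$, where $(c+1)(1-\epsilon)<c$. Then $\log n=O((\log m)^{c+1})$, so $(\log n)^{1-\epsilon}=o(k)$, and the factor $2^{(\log n)^{1-\epsilon}}$ is small enough for large $m$. Both the reduction and the assumed algorithm take time quasi-polynomial in $m$. □

## 5. Conclusions and Problems

The difficulty of the convex discrepancy has a different source in each case. In the plane it comes from the precision of the coordinates, and it disappears on a grid of polynomial size. In three dimensions it is combinatorial, but planarity permits a logarithmic approximation in quasi-polynomial time. From four dimensions on, no such approximation exists unless NP $\subseteq$ QP.

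Several questions remain.

1. Is there a constant factor approximation, or an approximation scheme, in three dimensions? We also do not know how to obtain the factor $O(\log n)$ in polynomial time.

2. How small can the exponent of Algorithm 1 be made? A practical version would allow exact comparisons of the standard planar sampling patterns.

3. The instances of Theorem 2 depend on exact ties. Can $J(S)$ be computed in expected polynomial time for random or jittered planar patterns given to high precision?

4. Is there a fixed dimension and a constant $c>0$ for which approximation within $n^c$ is NP-hard?
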